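# A Short Proof of Mansour's Conjecture for Random DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Lee and Wan showed that, with probability $1-n^{-\Omega(\log t)}$, a random $t$-term DNF formula on $n$ variables is within mean squared error $\epsilon$ of a polynomial of $\ell_1$-norm $t^{O(\log 1/\epsilon)}$. We give a short, self-contained proof. A pointwise inequality reduces the theorem to a bound on one exponential moment of the number of satisfied terms. For formulas of polynomial size, that bound needs only Markov's inequality and one Chernoff estimate, and it handles every $\epsilon$ at once.

The same plan, with Hölder's inequality, gives the bound $t^{O(k\log 1/\epsilon)}$ for read-$k$ formulas.

## 1 Introduction

Consider a DNF formula $f=T_1\vee\cdots\vee T_t$ on $\{0,1\}^n$ and a uniformly random input $x$. How many monomials does a real polynomial $p$ need in order to achieve

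$$\mathbf{E}_x[(f(x)-p(x))^2]\le\epsilon\,?$$

For fixed $\epsilon$, Mansour [Man95] showed that $t^{O(\log\log t)}$ Fourier characters suffice, and he conjectured the bound $t^{O(\log 1/\epsilon)}$ [Man94]. The question gained further importance when Gopalan, Kalai and Klivans [GKK08] turned such approximations into agnostic learning algorithms with queries.

In 2010, Klivans, Lee and Wan [KLW10a, KLW10b] established the conjecture for random formulas and for formulas of constant read. This paper gives simpler proofs of both results.

### 1.1 Our Results

Throughout, $t\ge2$ and $0<\epsilon\le1/2$, and all implied constants are absolute. We write $\|p\|_1$ for the total absolute value of the coefficients of $p$ (see Section 2).

The main theorem concerns random formulas.

**Theorem 1.** *Let $f$ be the disjunction of $t$ independent, uniformly random terms of length $\lfloor\log t\rfloor\le n$. With probability $1-n^{-\Omega(\log t)}$, for every $\epsilon$ there is a polynomial $p$ with $\|p\|_1\le t^{O(\log1/\epsilon)}$ and $\mathbf{E}[(f-p)^2]\le\epsilon$.*

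This is Theorem 1 of [KLW10a], whose proof assumes $n^a\le t\le n^b$ for constants $a,b>0$. We do not need that assumption. We also prove Theorem 2 of the same report.

**Theorem 2.** *Let $f$ be a read-$k$ DNF formula with $t$ terms. For every $\epsilon$ there is a polynomial $p$ with $\|p\|_1\le t^{\lceil 9k\ln(1/\epsilon)\rceil}$ and $\mathbf{E}[(f-p)^2]\le\epsilon$.*

### 1.2 Related Work

The closest work is that of Klivans, Lee and Wan, which contains the only earlier proof of Theorem 1 that we know. Two of our starting points are theirs: approximating $f$ by a polynomial in the number of satisfied terms, and using a constant when $f$ is very biased. The polynomial in Section 3 is their interpolating polynomial, written as a Bonferroni sum.

The difference lies in the analysis. They first show that every small family of random terms is nearly disjoint. They condition on this event, account for the effect of the conditioning, and apply McDiarmid's inequality to the probability that a given family is exactly the set of satisfied terms. The resulting bounds are then summed against the growth of the polynomial, with a separate estimate for the far tail. In their range of $t$, we replace all of these steps by Lemma 4. Its recursion, which bounds a moment by adding one term at a time, follows the high-moment method of Janson, Oleszkiewicz and Ruciński [JOR04].

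For read-$k$ formulas, the exponent linear in $k$ stated in [KLW10a] became $O(16^k)$ in the conference version [KLW10b]. Servedio and Tan [ST19] reduced it to $O(k^{3/2})$, and Lecomte and Tan [LT21] reached $O(\log\log k)$ by refining the switching lemma (all for fixed $\epsilon$). As reported in [Ghe26, Section 1.4], recent work of Wu and Peng proves the conjecture for $k\le t^{O(1/\log\log t)}$, and Gajulapalli and Saraogi obtain a similar bound. That range does not cover Theorem 1: a random formula with $t=n^2$ terms has read at least $\sqrt t$.

Thus our contribution in Theorem 2 is the proof, not the bound. It uses Finner's inequality [Fin92], which we reprove. Related tail bounds appear in [GLSS15], and the fact that an unbiased read-$k$ formula has $O(k)$ satisfied terms on average appears in [ST19].

### 1.3 Our Approach

Let $y(x)$ count the terms that $x$ satisfies. If inclusion–exclusion for $f$ is stopped at level $d$, the result has norm at most $t^d$, and its squared error at $x$ is at most $(4/5)^d\,5^{y(x)}$. So it is enough to show that $\mathbf{E}_x[5^y]=O(1)$.

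**A Basic Example.** Fix $x$ and choose the formula at random. Then $y(x)$ is binomial with mean at most $2$, so $\mathbf{E}_f\mathbf{E}_x[5^y]\le e^8$. Markov's inequality already gives the conclusion of Theorem 1 with probability $0.99$.

**Random DNF formulas.** To reduce the failure probability to $n^{-\Omega(\log t)}$, we expand $\mathbf{E}_x[5^y]$ as a sum over sets of terms. Markov's inequality is still strong enough for the large sets. For the small sets, we show that after conditioning on any $j$ terms being true, at most $6+j/5$ others are true on average.

**Read-$k$ DNF formulas.** Here the moment that we can control is $\mathbf{E}[e^{y/k}]$. We therefore stop inclusion–exclusion at a random level, which makes the error grow much more slowly in $y$.

## 2 Preliminaries

We identify a term $T_i$ with its $0/1$ indicator. For $J\subseteq[t]$, put

$$T_J:=\prod_{i\in J}T_i,\qquad y:=\sum_{i=1}^tT_i,\qquad\text{so that}\quad\sum_{|J|=j}T_J=\binom yj .$$

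A formula is *read-$k$* if no variable occurs in more than $k$ terms. (Bounding the occurrences of each literal instead changes $k$ by at most a factor of two.) Expectations are over uniform $x$ unless they carry the subscript $f$. We write $\log$ for $\log_2$.

As in [KLW10a], our polynomials are linear combinations of conjunctions of literals, and $\|p\|_1$ adds up the absolute values of the coefficients. The absolute Fourier coefficients of a conjunction sum to at most $1$, so those of $p$ sum to at most $L:=\|p\|_1$.

Small norm gives sparsity by the argument of [KM93]. Deleting the Fourier coefficients of magnitude below $\epsilon/L$ changes $p$ by at most $\epsilon$ in mean square, and leaves at most $L^2/\epsilon$ coefficients. Hence Theorem 1, and Theorem 2 for constant $k$, give Mansour's conjecture for their classes of formulas.

## 3 Approximating DNFs using truncated inclusion–exclusion

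For an integer $d\ge0$, define

$$p_d:=\sum_{1\le|J|\le d}(-1)^{|J|+1}\,T_J .$$

**Lemma 3.** *For every $t$-term DNF formula $f$, we have $\|p_d\|_1\le t^d$, and $(f-p_d)^2\le(4/5)^d\,5^y$ at every input.*

*Proof.* The sum has at most $t^d$ summands. If $y=0$, then $f=p_d=0$. If $y\ge1$, Pascal's rule gives

$$f-p_d=\sum_{j=0}^d(-1)^j\binom yj=(-1)^d\binom{y-1}{d}.\tag{1}$$

This vanishes for $y\le d$. For $y>d$, its square is at most $4^y\le(4/5)^d5^y$. ∎

## 4 Mansour's Conjecture for Random DNF Formulas

Put $w:=\lfloor\log t\rfloor$, so that $t2^{-w}\le2$ and $t\le4^w$. Each term independently picks $w$ distinct variables and their signs uniformly at random. We take $n$ larger than an absolute constant.

The next lemma covers all $t\le2^{n^{1/5}}$, and in particular every polynomial size. Larger formulas, which the proof in [KLW10a] does not treat, are handled in Remark 5.

**Lemma 4.** *If $w\le n^{1/5}$, then $\mathbf{E}[5^y]=O(1)$ with probability $1-n^{-\Omega(w)}$ over the choice of $f$.*

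*Proof.* Let $\lambda:=n^{1/5}$ and $M_j:=\sum_{|J|=j}\mathbf{E}[T_J]$. By the binomial theorem, $\mathbf{E}[5^y]=\sum_j4^jM_j$.

*Large sets.* We have $\mathbf{E}_f[M_j]=\binom tj2^{-wj}\le2^j/j!$. By Markov's inequality, $\sum_{j>\lambda}4^jM_j\le1$ except with probability

$$\sum_{j>\lambda}\frac{8^j}{j!}\le\sum_{j>w}\Big(\frac{8e}{\lambda}\Big)^j=n^{-\Omega(w)}.$$

*Small sets.* Given $J$ and $i\notin J$, let $s_i$ be the number of variables of $T_i$ that occur in the terms indexed by $J$. The other $w-s_i$ literals of $T_i$ are independent of $T_J$, so $\mathbf{E}[T_JT_i]\le2^{s_i-w}\,\mathbf{E}[T_J]$. Call $J$ *good* if

$$\sum_{i\notin J}2^{s_i-w}\le6+|J|/5,$$

and *bad* otherwise. The empty set is good. If all sets of size at most $\lambda$ are good, then for $j\le\lambda$,

$$(j+1)M_{j+1}=\sum_{|J|=j}\ \sum_{i\notin J}\mathbf{E}[T_JT_i]\le(6+j/5)\,M_j .$$

Since $M_0=1$, induction gives $M_j\le5^{-j}\binom{j+29}{29}$ for $j\le\lambda$, and so $\sum_{j\le\lambda}4^jM_j=O(1)$.

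*Small sets are unlikely to be bad.* Fix $J$ of size $1\le j\le\lambda$, and fix the terms it indexes. They contain at most $\lambda^2$ variables. The $s_i$ are now independent, and $\Pr_f[s_i\ge r]\le\binom wr(\lambda^2/n)^r\le\lambda^{-2r}$. Therefore

$$\mathbf{E}_f[(2\lambda)^{s_i}]\le\sum_{r\ge0}(2/\lambda)^r\le2 .$$

Set $X_i:=(2^{s_i}-1)/2^w$ and $\theta:=w\ln\lambda$. Convexity of $2^s$ on $[0,w]$ gives $X_i\le s_i/w$, that is, $e^{\theta X_i}\le\lambda^{s_i}$. Using $e^u\le1+ue^u$, we get

$$\mathbf{E}_f[e^{\theta X_i}]\le1+\theta\,2^{-w}\,\mathbf{E}_f[(2\lambda)^{s_i}]\le e^{4\theta/t}.$$

If $J$ is bad, then $\sum_{i\notin J}X_i>4+j/5$. By independence and Markov's inequality, this has probability at most $e^{4\theta}e^{-\theta(4+j/5)}=\lambda^{-wj/5}$. There are at most $t^j\le4^{wj}$ sets of size $j$, so some small set is bad with probability at most

$$\sum_{j\ge1}\big(4\lambda^{-1/5}\big)^{wj}=n^{-\Omega(w)}.\qquad∎$$

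**Remark 5 (very large formulas).** The conclusion of Lemma 4 also holds when $w>n^{1/5}$. Only here do we use McDiarmid's inequality [McD89]: if $G$ is a function of $t$ independent variables, and changing any one of them changes $G$ by at most $c$, then $G$ exceeds its mean by more than $1$ with probability at most $\exp(-2/(tc^2))$.

We have $\mathbf{E}[5^y]\le G+R$, where

$$G:=\mathbf{E}\big[5^{\min(y,\,w/10)}\big],\qquad R:=\mathbf{E}\big[5^y\,\mathbf 1_{y>w/10}\big].$$

The mean of $G$ is at most $(1+4\cdot2^{-w})^t\le e^8$. Deleting a term lowers $G$ by an amount between $0$ and $2^{-w}5^{w/10}\le2^{-3w/4}$, so we may take $c=2^{-3w/4}$. Hence $\Pr_f[G>e^8+1]\le\exp(-2^{w/2})$.

For each $x$ we have $\Pr_f[y(x)=j]\le2^j/j!$. Markov's inequality then gives $\Pr_f[R>1]\le\sum_{j>w/10}10^j/j!=w^{-\Omega(w)}$. Both failure probabilities are $n^{-\Omega(w)}$, because $w>n^{1/5}$.

*Proof of Theorem 1.* By Lemma 4 and Remark 5, with probability $1-n^{-\Omega(\log t)}$ we have $\mathbf{E}[5^y]\le C$ for an absolute constant $C$. For such an $f$ and any $\epsilon$, take $d:=\lceil5\ln(C/\epsilon)\rceil$. Lemma 3 gives $\mathbf{E}[(f-p_d)^2]\le(4/5)^dC\le\epsilon$ and $\|p_d\|_1\le t^d=t^{O(\log1/\epsilon)}$. ∎

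The choice of basis does not matter in Theorem 1. Each $T_J$ in $p_d$ involves at most $dw$ variables. So $p_d$ has at most $t^{2d}$ monomials, of total absolute weight at most $t^{2d}$, whether it is expanded in Fourier characters or in the $0/1$ variables.

## 5 Mansour's Conjecture for Read-$k$ DNF Formulas

### 5.1 Truncating at a Random Level

For $0<\delta\le1$ and an integer $d\ge1$, average the polynomials of Section 3 with binomial weights:

$$q_{d,\delta}:=(1+\delta)^{-d}\sum_{j=0}^d\binom dj\delta^j\,p_j .$$

This is classical Euler summation, applied to inclusion–exclusion. Orlitsky, Suresh and Wu [OSW16] use the same random truncation for an alternating series in statistics. The sum $A$ below is a Meixner polynomial, and our estimate for it is a discrete analogue of the classical Laguerre bound $|L_d(u)|\le e^{u/2}$ for $u\ge0$.

**Lemma 6.** *For every $t$-term DNF formula $f$, we have $\|q_{d,\delta}\|_1\le t^d$, and $(f-q_{d,\delta})^2\le e^{\delta(y-d/3)}$ at every input.*

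*Proof.* The norm bound holds because $q_{d,\delta}$ is a convex combination of $p_0,\dots,p_d$. The error is zero when $y=0$, so let $m:=y-1\ge0$. By (1),

$$f-q_{d,\delta}=(1+\delta)^{-d}A,\qquad A:=\sum_j\binom dj\binom mj(-\delta)^j .$$

We claim that $A^2\le e^{\delta(d+m)}$. If $m=0$, then $A=1$. Otherwise, note that $A$ is the constant term of $(1-z)^m(1+\delta/z)^d$, and hence its average over the complex circle $|z|^2=\delta d/m$. On this circle $\delta d/z=m\bar z$. The inequality $|1+u|^2\le\exp(2\,\mathrm{Re}\,u+|u|^2)$ therefore gives

$$\big|(1-z)^m(1+\delta/z)^d\big|^2\le\exp\Big(2\,\mathrm{Re}\Big(\frac{\delta d}{z}-mz\Big)+m|z|^2+\frac{\delta^2d}{|z|^2}\Big)=e^{\delta d+\delta m},$$

which proves the claim. Finally, $(1+\delta)^2\ge4^\delta\ge e^{4\delta/3}$, so the squared error is at most $e^{\delta(m-d/3)}$. ∎

### 5.2 Read-$k$ DNF Formulas

**Fact 7** ([Fin92]). *Let $g_1,\dots,g_t$ be nonnegative functions on $\{0,1\}^n$, at most $k$ of which depend on any one variable. Then $\mathbf{E}\big[\prod_ig_i\big]\le\prod_i\mathbf{E}[g_i^k]^{1/k}$.*

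*Proof.* Let $h_i:=(\mathbf{E}_{x_n}[g_i^k])^{1/k}$. At most $k$ factors depend on $x_n$, so Hölder's inequality gives $\mathbf{E}_{x_n}[\prod_ig_i]\le\prod_ih_i$. The $h_i$ satisfy the hypothesis on $n-1$ variables, and $\mathbf{E}[h_i^k]=\mathbf{E}[g_i^k]$. Induct on $n$. ∎

*Proof of Theorem 2.* Let $\mu:=\mathbf{E}[y]$. Applying Fact 7 to $g_i=1-T_i$, and then to $g_i=e^{T_i/k}$, gives

$$\Pr[f=0]\le\prod_i\big(1-\mathbf{E}[T_i]\big)^{1/k}\le e^{-\mu/k},\qquad\mathbf{E}[e^{y/k}]\le\prod_i\big(1+2\,\mathbf{E}[T_i]\big)^{1/k}\le e^{2\mu/k}.$$

If $\mu\ge k\ln(1/\epsilon)$, the first bound shows that $p=1$ works. Otherwise the second gives $\mathbf{E}[e^{y/k}]\le\epsilon^{-2}$. Take $p=q_{d,1/k}$ with $d:=\lceil9k\ln(1/\epsilon)\rceil$. By Lemma 6, $\|p\|_1\le t^d$ and $\mathbf{E}[(f-p)^2]\le\epsilon^3\cdot\epsilon^{-2}=\epsilon$. ∎

## 6 Discussion

**On the reach of the method.** By Lemma 6, Mansour's conjecture holds for every class of formulas on which $\mathbf{E}[e^{\delta y}]$ is bounded for some fixed $\delta>0$. The criterion depends on how the function is written, and it can fail for easy functions.

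For example, let $t=2^w$, and let all terms share $w-1$ literals, each with one further variable of its own. Then $\mathbf{E}[y]=1$, but $y\ge t/2$ with probability at least $1/t$. A proof of the full conjecture along these lines would need to count such a cluster of terms only once.
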